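# The Factor-Two Price of Isometric Decoding in Blind Quantum Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum autoencoder (QAE) compresses an unknown $n$-qubit state to $k$ qubits and then reconstructs it. Its cheapest decoder is an isometry, which uses $n-k$ ancillas, while $n$ decoder ancillas always suffice for optimal average fidelity. We determine how much an isometric decoder can lose. For every distribution of pure states, some scheme with an isometric decoder attains at least half of the optimal fidelity. The best previous guarantee degraded to $2^{-k}$. The constant $1/2$ is optimal, and it persists until the decoder has nearly full width: with $n-j$ decoder ancillas, the worst-case ratio lies between $1/2$ and $1/2+2^{-j/2}$. The hard sources have optimal fidelity bounded below independently of $k$, so they also give a constant additive gap. The guarantee follows from a new trace inequality for Gaussian matrices, proved by a heat flow. The hard sources are built from expander graphs.

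## 1 Introduction

The original quantum source codes decode by embedding the compressed system back into the source space [Schumacher, 1995; Jozsa and Schumacher, 1994]. Quantum mechanics also allows decoders that measure or discard part of their system. Barnum et al. [1996] asked whether such decoders add any power when the encoder is chosen optimally. They showed that the asymptotic compression rate is unaffected.

For a single copy, the question becomes one about hardware. In a quantum autoencoder [Romero et al., 2017], each qubit that the decoder discards must first be supplied as an ancilla. Cha, Park and Lee [2026] proved that $k$ encoder ancillas and $n$ decoder ancillas always reach the optimal fidelity, and they found a two-qubit source for which isometric decoders are strictly suboptimal. The gap in that example and in their experiments was very small, which led them to recommend isometric decoders in practice.

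This leaves the size of the gap open. Can isometric decoders lose an unbounded factor as the system grows? If they do lose, can a few more ancillas recover the loss?

We answer both questions in the negative. Isometric decoding costs at most a factor of two, for every source and in every dimension. There are sources on which it costs a factor arbitrarily close to two. On those sources, almost none of the loss is recovered until the number of decoder ancillas is within a constant of $n$.

## 2 Preliminaries and prior work

Throughout, $n>k\ge1$, $d=2^n$ and $m=2^k$, except where arbitrary dimensions are specified. We write $\psi=|\psi\rangle\langle\psi|$ and $\operatorname{Ad}_V(\rho)=V\rho V^\dagger$. The trace norm is $\|\cdot\|_1$, the Hilbert–Schmidt norm is $\|\cdot\|_2$, and an unmarked matrix norm is the operator norm.

A *source* is a distribution $\mu$ on unit vectors of $\mathbb C^d$. A scheme consists of channels $\mathcal E:L(\mathbb C^d)\to L(\mathbb C^m)$ and $\mathcal D:L(\mathbb C^m)\to L(\mathbb C^d)$. Its fidelity is

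$$F_\mu(\mathcal E,\mathcal D)=\mathbb E_{\psi\sim\mu}\langle\psi|\mathcal D(\mathcal E(\psi))|\psi\rangle .$$

The maximum over all schemes is $F^\star(\mu)>0$, and the optimal infidelity is $L^\star(\mu)=1-F^\star(\mu)$.

An $(n,k,n_B,n_E)$-QAE implements each channel by a unitary followed by a partial trace, using $n_B$ encoder ancillas and $n_E$ decoder ancillas. Write

$$n_B=a,\qquad n_E=n-k+b,\qquad a,b\ge0 .$$

By Stinespring's theorem, these QAEs realize precisely the encoders of Kraus rank at most $2^{n+a-k}$ and the decoders of Kraus rank at most $2^b$. The case $b=0$ is an isometric decoder. The case $a=b=0$ is the conventional QAE.

Let $F_{a,b}(\mu)$ be the best fidelity of this architecture. An extreme channel has Kraus rank at most its input dimension [Choi, 1975], and $F_\mu$ is linear in each channel. Hence, as observed by Cha, Park and Lee [2026], $a=k$ suffices to optimize the encoder for any fixed decoder, and $F_{k,k}=F^\star$.

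**Prior guarantees.** Let $s_m$ be the sum of the $m$ largest eigenvalues of $\mathbb E_\mu\psi$. Hayashi [2002], using a result of Nielsen and Kempe [2001], obtained the bounds

$$s_m^2\le F_{k,0}\le F^\star\le s_m .$$

Cha, Park and Lee [2026] improved the resulting ratio to $F_{k,0}/F^\star\ge s_m+(1-s_m)/m$. This is close to one for concentrated sources, but it approaches $1/m$ for spread-out sources. We know of no earlier dimension-free guarantee, and of no earlier gap that persists for decoders of large Kraus rank.

Several related works use other criteria. Farber and Gour [2026] show that an isometric decoder is optimal under local operations in one-shot compression of a source specified by a density operator. Kuroiwa [2026] proves an exponential strong converse for blind compression of mixed states with unrestricted decoders. Lancien and Winter [2017] approximate channels by maps whose Kraus rank is roughly linear in the dimension.

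**Prior techniques.** Rounding by the polar part of a Gaussian matrix is familiar from Grothendieck-type problems [Naor et al., 2014; Bandeira et al., 2016]. Lower bounds on the expected trace norm of a Gaussian matrix come from the noncommutative Khintchine inequality [Lust-Piquard and Pisier, 1991; Haagerup and Musat, 2007]. That inequality involves both a row norm and a column norm, whereas trace preservation controls only the column norm. Theorem 3.3 supplies the one-sided inequality that we need. Its proof borrows the semigroup strategy that Bakry and Ledoux [1996] used for the isoperimetric inequality of Bobkov [1997].

## 3 Main results

**Overview.** We first prove the factor-two guarantee and a decomposition theorem for general channels. We then show that the guarantee is sharp, even for much wider decoders. Finally, we show that its total ancilla count is minimal to within one qubit.

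**Definition 3.1 (Worst-case ratio).** For an architecture with parameters $(a,b)$, set

$$\mathcal R_k(a,b)=\inf_{n>k}\ \inf_\mu\ \frac{F_{a,b}(\mu)}{F^\star(\mu)} .$$

**Theorem 3.2 (Isometric decoders attain half of the optimum).** *For all $n>k\ge1$ and every source $\mu$,*

$$F_{k,0}(\mu)\ge\tfrac12F^\star(\mu).$$

*More precisely, an explicit randomized procedure converts any scheme $(\mathcal E,\mathcal D)$ into a scheme $(\mathcal N\circ\mathcal E,\operatorname{Ad}_V)$, with $V$ an isometry, whose expected fidelity is at least $\frac12F_\mu(\mathcal E,\mathcal D)$.*

*Proof sketch.* Differentiate the fidelity with respect to the Kraus operators of $\mathcal D$, obtaining matrices $A_1,\dots,A_e$. The new decoder embeds into the range of a Gaussian combination $A_g=\sum_ig_iA_i$. The channel $\mathcal N$ imitates $A_g$ together with the parts of the $A_i$ that lie in this range. The next theorem shows that these two contributions together recover the full linearized objective. Using both counts each Kraus direction twice on average, which gives the factor two. The full proof is in Appendix B.

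**Theorem 3.3 (A one-sided Khintchine inequality).** *Let $A_1,\dots,A_e$ be complex matrices of a common size, and let $g_1,\dots,g_e$ be independent standard complex Gaussians. Put $A_g=\sum_ig_iA_i$, and let $P_g$ be the orthogonal projection onto the range of $A_g$. Then*

$$\mathbb E\operatorname{Tr}\Big(A_g^\dagger A_g+\sum_iA_i^\dagger P_gA_i\Big)^{1/2}\ \ge\ \operatorname{Tr}\Big(\sum_iA_i^\dagger A_i\Big)^{1/2}.$$

*Proof.* See Appendix A.

The projection term is essential. For the row vectors $A_i=\langle i|$ with $1\le i\le m$, the right side is $m$, while $\mathbb E\|A_g\|_1\le\sqrt m$.

The rounding uses only positivity of the objective. By duality, it gives a statement about arbitrary channels.

**Corollary 3.4 (Channel decomposition).** *Let $d\ge m$ be any integers and let $\mathcal D:L(\mathbb C^m)\to L(\mathbb C^d)$ be a channel. There are a channel $\mathcal D'$, a finite probability distribution $(p_x)$, isometries $V_x:\mathbb C^m\to\mathbb C^d$ and channels $\mathcal N_x$ on $L(\mathbb C^m)$ such that*

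$$\tfrac12\mathcal D+\tfrac12\mathcal D'=\sum_xp_x\,\operatorname{Ad}_{V_x}\circ\,\mathcal N_x .$$

*The weight $1/2$ on $\mathcal D$ cannot be replaced by a larger absolute constant.*

*Proof.* See Appendix B.3.

Frenkel and Weiner [2015] proved that a classical channel realized through an $m$-level quantum system is a mixture of channels with at most $m$ possible outputs. Corollary 3.4 is a counterpart for quantum outputs, in which the optimal weight drops from $1$ to $1/2$.

The next theorem shows that Theorem 3.2 is sharp.

**Theorem 3.5 (Sharpness at constant fidelity).** *For every $\varepsilon\in(0,1)$ there are $c_\varepsilon=\Omega(\varepsilon^{10})$ and $\ell_\varepsilon=O(\log(2/\varepsilon))$ with the following property. For all $k\ge2$ and $n\ge k+\ell_\varepsilon$, there is a source $\mu$ with $F^\star(\mu)\ge c_\varepsilon$ such that*

$$F_{a,b}(\mu)\le\Big(\tfrac12+2^{(b-k)/2}+\varepsilon\Big)F^\star(\mu)\qquad\text{for all }a\ge0\text{ and }0\le b\le k .$$

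*Proof sketch.* The source has two branches, indexed by the two sides of a bipartite graph. One branch must deposit a vertex label in the environment. The other can do the same only by expanding into a space of edges, which is too large for the bottleneck. A wide decoder puts both labels in its own environment, so the two amplitudes add. A narrow decoder forces most of the first label into the encoder's environment. Graph expansion then makes the branches nearly orthogonal, so only their probabilities add. The full proof is in Appendix C.

Combining Theorems 3.2 and 3.5, and letting $\varepsilon\to0$, gives the following. For $k=1$ the upper bound is trivial.

**Corollary 3.6 (Worst-case ratio for narrow decoders).** *For $0\le b\le k$,*

$$\tfrac12\le\mathcal R_k(k,b)\le\tfrac12+2^{(b-k)/2}.$$

*In particular, $\mathcal R_k(k,b)\to\frac12$ whenever $k-b\to\infty$.*

The gap also survives, relative to the optimal infidelity, on sources that compress almost perfectly.

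**Corollary 3.7 (A gap at every accuracy).** *There are absolute constants $c>0$ and $\ell$ such that the following holds for all $k\ge3$, $n\ge k+\ell$ and $p\in(0,1]$. Some source $\mu_p$ has $L^\star(\mu_p)\le p$, while every QAE with $n_E\le n-3$ has infidelity at least $L^\star(\mu_p)+cp$.*

*Proof.* See Appendix C.4.

Taking $p=1$ gives a constant additive gap. Our last result concerns the encoder ancillas.

**Proposition 3.8 (Total ancilla count).** *For $0\le a\le k$ and $b\ge0$,*

$$\mathcal R_k(a,b)\le2^{a+b-k}\qquad\text{and}\qquad\mathcal R_k(a,0)\ge2^{a-k-1}.$$

*Proof.* See Appendix D.

A guarantee of $1/2$ for all $n$ therefore requires $a+b\ge k-1$, that is, at least $n-1$ ancillas in total. The architecture of Theorem 3.2 uses $n$. Table 1 collects the bounds.

**Table 1.** Worst-case fraction of the optimal fidelity, for $0\le j\le k$.

| Architecture | Encoder ancillas | Decoder ancillas | Worst-case ratio |
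|---|---|---|---|
| Conventional QAE | $0$ | $n-k$ | between $2^{-k-1}$ and $2^{-k}$ |
| Isometric decoder | $k$ | $n-k$ | between $\frac12$ and $\frac12+2^{-k/2}$ |
| Intermediate decoder | $k$ | $n-j$ | between $\frac12$ and $\frac12+2^{-j/2}$ |
| Cha, Park and Lee [2026] | $k$ | $n$ | $1$ |

## 4 Discussion

**Many copies.** The factor in Theorem 3.2 does not depend on the dimension, so it applies unchanged to blocks of source states. At every rate, restricting to isometric decoders therefore preserves the exponential decay rate of the optimal blind fidelity. This includes rates below the entropy, where Hayashi [2002] determined the exponent for visible coding and bounded it for blind coding.

**Limitations.** Our results count ancillas and do not bound circuit depth. The rounding procedure starts from a given scheme and does not find an optimal one. The constants $c_\varepsilon$ and $c$ are small, and the hard sources are designed for the purpose. They do not conflict with the numerical findings of Cha, Park and Lee [2026] on small concentrated sources. We have not determined the exact value of $\mathcal R_k(k,b)$ at finite $k-b$, or the optimal multiplicative constant for infidelity.

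## 5 Conclusion

In blind compression of pure states, the worst-case advantage of general decoders over isometric ones is a factor of two in fidelity. This gives a sharp single-copy answer to the question of Barnum et al. [1996]. An encoder with $k$ ancillas and an isometric decoder secure half of the optimum. Securing any larger fixed fraction on all sources requires $n-O(1)$ decoder ancillas.

## A The heat flow and the proof of Theorem 3.3

Put $C=\sum_iA_i^\dagger A_i$ and fix $\epsilon>0$. For $t\in[0,1]$ and $z\in\mathbb C^e$, define

$$A=\sum_iz_iA_i,\qquad S=A^\dagger A+(1-t)C+\epsilon I,\qquad Q=AS^{-1}A^\dagger,$$

$$H=\sum_jA_j^\dagger QA_j,\qquad T=S+tH,\qquad f(t,z)=\operatorname{Tr}T^{1/2}.$$

Since $T\ge S\ge\epsilon I$, these functions are smooth and their derivatives grow at most polynomially in $z$. Let $\partial_i$ and $\bar\partial_i$ be the Wirtinger derivatives in $z_i$, and put

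$$\mathcal L=\partial_t+\sum_i\bar\partial_i\partial_i .$$

We show that $\mathcal Lf\ge0$ and then integrate.

**Step 1: derivatives.** We have $\partial_iS=A^\dagger A_i$, $\bar\partial_iS=A_i^\dagger A$ and $\mathcal LS=-C+C=0$. Differentiating the inverse gives

$$\partial_iQ=(I-Q)A_iS^{-1}A^\dagger,\qquad\bar\partial_i(S^{-1}A^\dagger)=S^{-1}A_i^\dagger(I-Q).$$

Since $\bar\partial_iQ=(\partial_iQ)^\dagger$, it follows that

$$\bar\partial_i\partial_iQ=(I-Q)A_iS^{-1}A_i^\dagger(I-Q)-AS^{-1}A_i^\dagger(I-Q)A_iS^{-1}A^\dagger .$$

Now $\sum_iA_i^\dagger(I-Q)A_i=C-H$ and $\partial_tQ=AS^{-1}CS^{-1}A^\dagger$. Therefore

$$\mathcal LQ=AS^{-1}HS^{-1}A^\dagger+\sum_i(I-Q)A_iS^{-1}A_i^\dagger(I-Q).$$

The first term is positive semidefinite. Define

$$J_j=S^{-1/2}A^\dagger A_j,\qquad M_{ij}=S^{-1/2}A_i^\dagger(I-Q)A_j .$$

Then $H=\sum_jJ_j^\dagger J_j$, and

$$\mathcal LT=H+t\,\mathcal LH\ \ge\ H+t\sum_{i,j}M_{ij}^\dagger M_{ij},\tag{1}$$

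$$\partial_iT=A^\dagger A_i+t\sum_jM_{ij}^\dagger J_j .\tag{2}$$

**Step 2: factoring the gradient.** Put

$$U_i=T^{-1/2}A^\dagger A_i,\qquad W_i=t\,T^{-1/2}\sum_jJ_j^\dagger M_{ij}.$$

Equation (2) becomes

$$\partial_iT=T^{1/2}U_i+W_i^\dagger T^{1/2}.\tag{3}$$

Because $T^{-1}\le S^{-1}$, we have $\sum_iU_i^\dagger U_i\le H$. Because $tH\le T$, the block row $\sqrt t\,T^{-1/2}(J_1^\dagger,\dots,J_e^\dagger)$ is a contraction. Hence $W_i^\dagger W_i\le t\sum_jM_{ij}^\dagger M_{ij}$. With (1), this gives

$$\sum_i\big(U_i^\dagger U_i+W_i^\dagger W_i\big)\le\mathcal LT.\tag{4}$$

**Step 3: positivity of $\mathcal Lf$.** Fix $(t,z)$ and work in a basis in which $T^{1/2}=\operatorname{diag}(s_1,s_2,\dots)$ at this point. The derivative of $T^{-1/2}$ in a direction $X$ has entries

$$-\frac{X_{xy}}{s_xs_y(s_x+s_y)} .$$

Using $\partial_if=\frac12\operatorname{Tr}(T^{-1/2}\partial_iT)$ and $\bar\partial_iT=(\partial_iT)^\dagger$, we obtain

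$$2\,\mathcal Lf=\operatorname{Tr}(T^{-1/2}\mathcal LT)-\sum_i\sum_{x,y}\frac{|(\partial_iT)_{xy}|^2}{s_xs_y(s_x+s_y)}.\tag{5}$$

By (3), $(\partial_iT)_{xy}=s_x(U_i)_{xy}+s_y\overline{(W_i)_{yx}}$. The Cauchy–Schwarz inequality gives

$$|(\partial_iT)_{xy}|^2\le(s_x+s_y)\big(s_x|(U_i)_{xy}|^2+s_y|(W_i)_{yx}|^2\big).$$

The sum subtracted in (5) is therefore at most

$$\sum_i\sum_{x,y}\left(\frac{|(U_i)_{xy}|^2}{s_y}+\frac{|(W_i)_{yx}|^2}{s_x}\right)=\operatorname{Tr}\Big[T^{-1/2}\sum_i\big(U_i^\dagger U_i+W_i^\dagger W_i\big)\Big].$$

By (4), $\mathcal Lf\ge0$.

**Step 4: integration.** For $0<t<1$, Gaussian integration by parts gives

$$\frac{d}{dt}\,\mathbb Ef(t,\sqrt t\,g)=\mathbb E(\mathcal Lf)(t,\sqrt t\,g)\ge0 .$$

By continuity, $\mathbb Ef(1,g)\ge f(0,0)=\operatorname{Tr}(C+\epsilon I)^{1/2}$. At $(t,z)=(1,g)$,

$$Q=A_g(A_g^\dagger A_g+\epsilon I)^{-1}A_g^\dagger\le P_g .$$

Since $X\mapsto\operatorname{Tr}X^{1/2}$ is monotone,

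$$\mathbb E\operatorname{Tr}\Big(A_g^\dagger A_g+\sum_jA_j^\dagger P_gA_j+\epsilon I\Big)^{1/2}\ge\operatorname{Tr}C^{1/2}.$$

Letting $\epsilon\to0$ proves Theorem 3.3. ∎

## B Rounding a decoder

### B.1 Rounding for a positive form

Let $d\ge m$ be any integers. Let $q$ be a positive semidefinite sesquilinear form on $\mathbb C^{d\times m}$, antilinear in its first argument, and write $q(X)=q(X,X)$. For a channel $\Phi$ with Kraus operators $X_j\in\mathbb C^{d\times m}$, put $q[\Phi]=\sum_jq(X_j)$. This is a linear function of the Choi matrix of $\Phi$.

**Proposition B.1.** *For every channel $\mathcal D:L(\mathbb C^m)\to L(\mathbb C^d)$, there are a random isometry $V:\mathbb C^m\to\mathbb C^d$ and a random channel $\mathcal N$ on $L(\mathbb C^m)$ such that*

$$\mathbb E\,q[\operatorname{Ad}_V\circ\,\mathcal N]\ge\tfrac12q[\mathcal D].$$

*Proof.* Let $D_1,\dots,D_e$ be Kraus operators of $\mathcal D$, and put $F=q[\mathcal D]$. We may assume $F>0$. Define $A_i\in\mathbb C^{d\times m}$ by

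$$q(D_i,Y)=\operatorname{Tr}A_i^\dagger Y\qquad\text{for all }Y.$$

The block column formed by the $D_i$ is an isometry. Duality of the trace and operator norms therefore gives

$$F=\sum_i\operatorname{Tr}A_i^\dagger D_i\le\operatorname{Tr}\Big(\sum_iA_i^\dagger A_i\Big)^{1/2}.\tag{6}$$

Sample $g$ as in Theorem 3.3, and put $A_0=\sum_ig_iA_i$ and $D_0=\sum_ig_iD_i$. Then $q(D_0,Y)=\operatorname{Tr}A_0^\dagger Y$ and $\mathbb E\,q(D_0)=F$.

The matrix $A_0$ has rank at most $m$, so we may choose an isometry $V$ whose range contains that of $A_0$. Form the block column

$$Z=\begin{pmatrix}V^\dagger A_0\\ V^\dagger A_1\\ \vdots\\ V^\dagger A_e\end{pmatrix}.$$

Write $Z=N(Z^\dagger Z)^{1/2}$ with $N$ an isometry. Both $V$ and $N$ can be chosen measurably in $g$, for instance by Gram–Schmidt completion. The $m\times m$ blocks $N_0,\dots,N_e$ of $N$ are the Kraus operators of a channel $\mathcal N$.

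Since $VV^\dagger A_0=A_0$ and $VV^\dagger\ge P_g$, Theorem 3.3 and (6) imply $\mathbb E\|Z\|_1\ge F$. On the other hand,

$$\|Z\|_1=\operatorname{Tr}Z^\dagger N=\sum_{j=0}^eq(D_j,VN_j)\le\big(q(D_0)+F\big)^{1/2}\,q[\operatorname{Ad}_V\circ\,\mathcal N]^{1/2}.$$

Taking expectations and applying Cauchy–Schwarz once more,

$$F\le(2F)^{1/2}\big(\mathbb E\,q[\operatorname{Ad}_V\circ\,\mathcal N]\big)^{1/2}.$$

This is the claim. ∎

### B.2 Proof of Theorem 3.2

Given $(\mathcal E,\mathcal D)$, define

$$q(X,Y)=\mathbb E_{\psi\sim\mu}\langle\psi|Y\,\mathcal E(\psi)X^\dagger|\psi\rangle .$$

This form is positive semidefinite and satisfies $q[\Phi]=F_\mu(\mathcal E,\Phi)$. Proposition B.1 gives the randomized procedure, with the explicit matrices $A_i=\mathbb E_\mu[\psi D_i\mathcal E(\psi)]$.

Apply the procedure to an optimal scheme. Some outcome $(\mathcal N\circ\mathcal E,\operatorname{Ad}_V)$ has fidelity at least $F^\star(\mu)/2$. With $V$ fixed, we may replace the encoder by an extreme one without lowering the fidelity. That encoder has Kraus rank at most $d$, so it needs at most $k$ ancillas. ∎

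### B.3 Proof of Corollary 3.4

Write $\Lambda(\Phi)=\sum_j\operatorname{vec}(X_j)\operatorname{vec}(X_j)^\dagger$ for the Choi matrix. Let $\mathcal K$ be the convex hull of all matrices $\Lambda(\operatorname{Ad}_V\circ\,\mathcal N)$. This set is compact.

Suppose that $\mathcal K$ misses the closed convex set $\{\frac12\Lambda(\mathcal D)+Y:Y\ge0\}$. Strict separation gives a Hermitian $\Omega$ with

$$\max_{X\in\mathcal K}\operatorname{Tr}\Omega X<\inf_{Y\ge0}\operatorname{Tr}\Omega\big(\tfrac12\Lambda(\mathcal D)+Y\big).$$

The right side must be finite, so $\Omega\ge0$. The form $q(X,Y)=\operatorname{vec}(X)^\dagger\Omega\operatorname{vec}(Y)$ then contradicts Proposition B.1.

Hence some finite mixture $\Psi$ of channels $\operatorname{Ad}_V\circ\,\mathcal N$ has $\Psi-\frac12\mathcal D$ completely positive. The map $\mathcal D'=2\Psi-\mathcal D$ is also trace preserving, which gives the decomposition.

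If a weight $\kappa>1/2$ were always possible, applying it to an optimal decoder would give $F_{k,0}\ge\kappa F^\star$ for every source. This contradicts Theorem 3.5, whose proof below is independent of this appendix. ∎

## C Expander sources and the proof of Theorem 3.5

We first construct a state-transformation task that separates narrow decoders from wide ones. We then turn it into a compression source.

### C.1 A transformation task on a graph

Let $m=2N$. Take a simple $\Delta$-regular bipartite graph, with $\Delta\ge2$ and with sides $\mathsf U$ and $\mathsf V$ of size $N$. The letter $u$ denotes a vertex of $\mathsf U$, and $v,w$ denote vertices of $\mathsf V$. Assume that the biadjacency matrix $B$ satisfies

$$\big\|\Delta^{-1}B-N^{-1}\mathbf 1\mathbf 1^{\mathsf T}\big\|\le\lambda.\tag{7}$$

Let $H_{\rm in}\cong\mathbb C^m$ have an orthonormal basis indexed by $\mathsf U\sqcup\mathsf V$. Let $H_{\rm out}$ have an orthonormal basis consisting of $|0\rangle$ and one vector $|uv\rangle$ for each edge $u\sim v$.

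Choose $u$ uniformly, and choose independent uniform phases $\omega_v$ on the unit circle. The input and target states are

$$|\alpha\rangle=\frac1{\sqrt2}\Big(|u\rangle+\frac1{\sqrt\Delta}\sum_{v\sim u}\omega_v|v\rangle\Big),\qquad|\beta\rangle=\frac1{\sqrt{\Delta+1}}\Big(|0\rangle+\sum_{v\sim u}\bar\omega_v|uv\rangle\Big).$$

Regularity of the graph gives $\mathbb E\,\alpha=I/m$. For a channel $\Phi$, put $G(\Phi)=\mathbb E\langle\beta|\Phi(\alpha)|\beta\rangle$, and let $G^\circ=2/(\Delta+1)$.

**Lemma C.1.**

1. *There is a channel $\mathcal D^\circ:L(H_{\rm in})\to L(H_{\rm out})$ with $G(\mathcal D^\circ)=G^\circ$ that maps each $|v\rangle$ to $|0\rangle$.*
2. *Let $\mathcal E:L(H_{\rm in})\to L(\mathbb C^m)$ be any channel. Let $\mathcal D:L(\mathbb C^m)\to L(H)$ be a channel of Kraus rank at most $r$, where $H\supseteq H_{\rm out}$. Then*

$$G(\mathcal D\circ\mathcal E)\le\frac{G^\circ}2\Big(1+\sqrt{4r/m+2\lambda}\Big).$$

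*Proof.* For part 1, take the Kraus operators

$$D^\circ_v=|0\rangle\langle v|+\Delta^{-1/2}\sum_{u\sim v}|uv\rangle\langle u| .$$

They satisfy $\sum_v(D^\circ_v)^\dagger D^\circ_v=I$, and the channel maps $|v\rangle$ to $|0\rangle$. For each of the $\Delta$ neighbors $v$ of the sampled vertex,

$$\langle\beta|D_v^\circ|\alpha\rangle=\frac{2\omega_v}{\sqrt{2\Delta(\Delta+1)}} .$$

The amplitude vanishes for all other $v$. Summing the squared moduli gives $G^\circ$.

For part 2, let $D_1,\dots,D_r$ and $E_1,\dots,E_s$ be Kraus operators of $\mathcal D$ and $\mathcal E$. Write $[\varphi|\chi]$ for the $r\times s$ matrix with entries $\langle\varphi|D_iE_l|\chi\rangle$. Then

$$\|[\varphi|\chi]\|_2^2=\langle\varphi|\mathcal D(\mathcal E(\chi))|\varphi\rangle .$$

For a unit vector $\chi$, these numbers sum to at most one over any orthonormal family of vectors $\varphi$.

**Step 1: isolating the interference term.** Put $X_v=[0|v]$ and $Y_{uv}=[uv|u]$. Expanding,

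$$\sqrt{2(\Delta+1)}\,[\beta|\alpha]=[0|u]+\sum_{v\sim u}\omega_v\big(\Delta^{-1/2}X_v+Y_{uv}\big)+\Delta^{-1/2}\sum_{v,w\sim u}\omega_v\omega_w[uv|w].$$

Distinct monomials in the phases are orthogonal, and each quadratic monomial occurs at most twice. Averaging the squared norm over the phases and summing over $u$ gives

$$\begin{aligned}2(\Delta+1)N\,G(\mathcal D\circ\mathcal E)\le{}&\sum_u\Big(\|[0|u]\|_2^2+\sum_{v\sim u}\|[uv|u]\|_2^2\Big)\\&+\sum_w\Big(\|[0|w]\|_2^2+\frac2\Delta\sum_{u\sim w}\sum_{v\sim u}\|[uv|w]\|_2^2\Big)+\frac{2|\Gamma|}{\sqrt\Delta},\end{aligned}$$

where $\Gamma=\sum_{u\sim v}\operatorname{Tr}X_v^\dagger Y_{uv}$ is a sum over all edges. Since $\Delta\ge2$, each parenthesis is at most one. Hence

$$G(\mathcal D\circ\mathcal E)\le\frac{G^\circ}2\Big(1+\frac{|\Gamma|}{N\sqrt\Delta}\Big).\tag{8}$$

**Step 2: using the bottleneck.** Let $R_{uv}$ be the $r\times m$ matrix with rows $\langle uv|D_i$. Let $Z_u$ be the $m\times s$ matrix with columns $E_l|u\rangle$. Then

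$$Y_{uv}=R_{uv}Z_u,\qquad\|Z_u\|_2=1,\qquad\sum_{u\sim v}\|R_{uv}\|_2^2\le\sum_i\|D_i\|_2^2=m .$$

Put $\tau_v=X_v^\dagger X_v$ and $\zeta_u=Z_u^\dagger Z_u$. These are positive semidefinite $s\times s$ matrices of trace at most one. By Cauchy–Schwarz,

$$|\Gamma|^2=\Big|\sum_{u\sim v}\operatorname{Tr}\big[(X_vZ_u^\dagger)^\dagger R_{uv}\big]\Big|^2\le m\sum_{u\sim v}\operatorname{Tr}\tau_v\zeta_u.\tag{9}$$

**Step 3: using the Kraus rank.** For a unit vector $c\in\mathbb C^s$, the operator $E_c=\sum_lc_lE_l$ is a contraction. Each $D_i$ is also a contraction, so

$$\sum_v\|X_vc\|^2=\sum_{i=1}^r\sum_v|\langle0|D_iE_c|v\rangle|^2\le r .$$

Thus $\sum_v\tau_v\le rI$.

**Step 4: using expansion.** Apply (7) to the families $(\tau_v)$ and $(\zeta_u)$, viewed as vectors with entries in the Hilbert–Schmidt space. This is the expander mixing argument of Alon and Chung [1988]. It gives

$$\begin{aligned}\frac1\Delta\sum_{u\sim v}\operatorname{Tr}\tau_v\zeta_u&\le\frac1N\operatorname{Tr}\Big[\sum_v\tau_v\sum_u\zeta_u\Big]+\lambda\Big(\sum_v\|\tau_v\|_2^2\Big)^{1/2}\Big(\sum_u\|\zeta_u\|_2^2\Big)^{1/2}\\&\le r+\lambda N .\end{aligned}$$

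By (9), $|\Gamma|^2/(N^2\Delta)\le m(r+\lambda N)/N^2=4r/m+2\lambda$. Substituting into (8) proves part 2. ∎

### C.2 From transformation to compression

**Lemma C.2.** *Let $|\alpha'\rangle$ and $|\beta\rangle$ be jointly distributed, mutually orthogonal unit vectors in $\mathbb C^d$, with $\mathbb E\,\alpha'\le\nu I$. For $\delta\in(0,1)$, let $\mu$ be the distribution of*

$$|\psi\rangle=\sqrt{1-\delta}\,|\alpha'\rangle+\sqrt\delta\,|\beta\rangle .$$

*Then every scheme satisfies*

$$F_\mu(\mathcal E,\mathcal D)^{1/2}\le\Big(\delta(1-\delta)\,\mathbb E\langle\beta|\mathcal D(\mathcal E(\alpha'))|\beta\rangle\Big)^{1/2}+\delta+\sqrt{m\nu}.$$

*Proof.* For each Kraus operator $K$ of $\mathcal D\circ\mathcal E$,

$$\langle\psi|K|\psi\rangle=\sqrt{\delta(1-\delta)}\,\langle\beta|K|\alpha'\rangle+\delta\,\langle\beta|K|\beta\rangle+\sqrt{1-\delta}\,\langle\alpha'|K|\psi\rangle .$$

Apply the triangle inequality for the norm $(\mathbb E\sum_K|\cdot|^2)^{1/2}$. The second term has norm at most $\delta$. For the third, $\mathcal E(\psi)\le I_m$ implies

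$$\mathbb E\langle\alpha'|\mathcal D(\mathcal E(\psi))|\alpha'\rangle\le\operatorname{Tr}\big[\mathcal D(I_m)\,\mathbb E\,\alpha'\big]\le m\nu .$$

This proves the lemma. ∎

### C.3 Proof of Theorem 3.5

We use one external result, from Marcus, Spielman and Srivastava [2015, Theorem 5.5 and its proof]. For every $\Delta\ge3$ and $j\ge0$, repeated 2-lifts of the complete bipartite graph give a simple $\Delta$-regular bipartite graph with sides of size $2^j\Delta$ whose biadjacency matrix has second singular value at most $2\sqrt{\Delta-1}$.

**Parameters.** Let $\Delta_0$ be the least power of two with $\Delta_0\ge16\varepsilon^{-4}$, and set

$$\delta=\frac{\varepsilon^2}{144(\Delta_0+1)},\qquad h=\lceil\delta^{-2}\rceil,\qquad c_\varepsilon=\frac\delta{\Delta_0+1},\qquad\ell_\varepsilon=\lceil\log_2(h+\Delta_0)\rceil .$$

Let $N=m/2$ and $\Delta=\min\{N,\Delta_0\}$. If $\Delta=N$, use the complete bipartite graph, for which $\lambda=0$. Otherwise use the graph just cited. In both cases (7) holds with $\lambda=2\Delta_0^{-1/2}$.

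The space $(H_{\rm in}\otimes\mathbb C^h)\oplus H_{\rm out}$ has dimension $mh+N\Delta+1\le m(h+\Delta_0)\le d$. Regard it as a subspace of $\mathbb C^d$.

Let $|\xi\rangle$ be an independent, uniformly random basis vector of $\mathbb C^h$. Put $|\alpha'\rangle=|\alpha\rangle\otimes|\xi\rangle$, and let $\mu$ be the source of Lemma C.2. Here we may take $\nu=1/(mh)$.

**A scheme with a wide decoder.** The encoder measures whether its input lies in $H_{\rm in}\otimes\mathbb C^h$. If so, it discards $\mathbb C^h$ and transmits $H_{\rm in}\cong\mathbb C^m$. Otherwise it transmits a fixed vector $|v_0\rangle$ with $v_0\in\mathsf V$. The decoder is $\mathcal D^\circ$.

The first outcome has probability $1-\delta$. The output lies in $H_{\rm out}$, where the source vector has component $\sqrt\delta\,|\beta\rangle$. This scheme therefore has fidelity at least

$$F^\circ:=\delta(1-\delta)G^\circ\ge\frac{\delta}{\Delta_0+1}=c_\varepsilon.\tag{10}$$

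In particular, $F^\star(\mu)\ge F^\circ\ge c_\varepsilon$.

**Schemes with narrow decoders.** Let $\mathcal D$ have Kraus rank at most $2^b$, with $b\le k$, and let $\mathcal E$ be arbitrary. Apply Lemma C.1 to the encoder $\rho\mapsto\mathcal E(\rho\otimes I_h/h)$. Since $\frac12\sqrt{2\lambda}=\Delta_0^{-1/4}\le\varepsilon/2$,

$$\mathbb E\langle\beta|\mathcal D(\mathcal E(\alpha'))|\beta\rangle\le\theta\,G^\circ,\qquad\theta:=\tfrac12+2^{(b-k)/2}+\tfrac\varepsilon2\le2 .$$

We have $\sqrt{m\nu}=h^{-1/2}\le\delta$. By (10), we also have $2\delta\le\frac\varepsilon6\sqrt{F^\circ}$. Lemma C.2 now gives

$$F_\mu(\mathcal E,\mathcal D)\le\Big(\sqrt\theta+\frac\varepsilon6\Big)^2F^\circ\le\Big(\tfrac12+2^{(b-k)/2}+\varepsilon\Big)F^\circ.\tag{11}$$

The last step uses $\frac{\sqrt2}3+\frac1{36}<\frac12$. Since $F^\circ\le F^\star(\mu)$, the theorem follows. ∎

### C.4 Proof of Corollary 3.7

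Take $\varepsilon=1/25$ in the construction above. The condition $n_E\le n-3$ means $b\le k-3$. For such decoders, (11) bounds the fidelity on $\mu$ by $0.9F^\circ$.

Let $\mu_p$ emit $|0\rangle\in H_{\rm out}$ with probability $1-p$, and a sample from $\mu$ with probability $p$. The scheme with decoder $\mathcal D^\circ$ maps $|0\rangle$ to $|v_0\rangle$ and back to $|0\rangle$. Hence

$$F^\star(\mu_p)\ge1-p+pF^\circ,$$

and in particular $L^\star(\mu_p)\le p$.

Every scheme with $b\le k-3$ has fidelity at most $1-p+0.9\,pF^\circ$ on $\mu_p$. The corollary follows with $c=c_{1/25}/10$ and $\ell=\ell_{1/25}$. ∎

## D Proof of Proposition 3.8

**Upper bound.** In Lemma C.2, take $|\beta\rangle=|0\rangle$ and let $|\alpha'\rangle$ be uniform over $|1\rangle,\dots,|d-1\rangle$. Then $\nu=1/(d-1)$. Always outputting $|0\rangle$ shows that $F^\star(\mu)\ge\delta$.

For a QAE with parameters $(a,b)$, the channel $\Phi=\mathcal D\circ\mathcal E$ has at most $2^{a+b-k}d$ Kraus operators, each a contraction. Therefore

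$$\mathbb E\langle0|\Phi(\alpha')|0\rangle\le\frac{\langle0|\Phi(I)|0\rangle}{d-1}\le2^{a+b-k}\frac d{d-1}.$$

Lemma C.2 gives

$$\left(\frac{F_{a,b}(\mu)}{F^\star(\mu)}\right)^{1/2}\le\left(2^{a+b-k}\frac d{d-1}\right)^{1/2}+\sqrt\delta+\left(\frac m{\delta(d-1)}\right)^{1/2}.$$

Letting $n\to\infty$ and then $\delta\to0$ proves $\mathcal R_k(a,b)\le2^{a+b-k}$.

**Lower bound.** By Theorem 3.2, some scheme with an isometric decoder and $d$ encoder Kraus operators, possibly including zeros, has fidelity at least $F^\star(\mu)/2$. The fidelity is a sum of nonnegative contributions from these operators. Keep the $s=2^{a-k}d$ operators with the largest contributions. Together they contribute at least $2^{a-k-1}F^\star(\mu)$.

Stacked in a column, they form a contraction $\mathbb C^d\to\mathbb C^m\otimes\mathbb C^s$. Since $ms\ge d$, the singular value decomposition expresses this contraction as the average of two isometries. With the decoder fixed, the fidelity is a positive semidefinite quadratic form in the column, and is therefore convex. One of the two isometries thus achieves at least $2^{a-k-1}F^\star(\mu)$. It defines an encoder of Kraus rank at most $s$, which needs at most $a$ ancillas. ∎
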